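\documentclass{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{informal}{Results (informal)}
\numberwithin{equation}{section}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathcal P}
\newcommand{\TB}{\mathrm{TB}}
\newcommand{\tp}{\operatorname{top}}

\title{Right half of the time: What can three-body Boltzmann machines simulate on average?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shallow Boltzmann machines gain representational power with their interaction order. The known proof of this hierarchy assumes small weights, and it only excludes simulations that are correct on every configuration. We remove both restrictions for three-body machines, the first order that two-party communication arguments cannot handle. We give an explicit target on $O(n\log n)$ spins that four-body and deep machines simulate efficiently. A shallow three-body machine with arbitrary real weights needs $2^{n^{1/4-o(1)}}$ hidden spins to reproduce it on $51\%$ of the configurations. This follows from a rigidity theorem for the three-party number-on-the-forehead model: the same bound holds for arbitrary sums of products $F_1(y,z)F_2(x,z)F_3(x,y)$. The theorem also gives a polynomial Arthur--Merlin lower bound in that model and separates its polynomial hierarchy from polynomial space. The proof uses OpenAI's theorem on Euclidean tensor prices, in dimension three, as a black box.
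\end{abstract}
\tableofcontents

\section{Introduction}

Restricted Boltzmann machines (RBMs), their $k$-body generalizations and deep Boltzmann machines (DBMs) are all universal, but they differ in what they represent at polynomial size. Reinhart and De les Coves \cite{RD26} showed that shallow machines form a strict hierarchy in $k$. Their argument writes the energy of a $k$-body machine as a short sum of functions with cheap $k$-party protocols in the number-on-the-forehead (NOF) model. It then applies the correlation bound of \cite{BNS92}.

This argument needs every summand to be small, which excludes large weights. It also needs the machine to be right essentially everywhere. A machine that errs on $1\%$ of the configurations can have very large energies there, and these can cancel its entire correlation with the target. Yet learned models are expected to make some errors. We therefore ask:
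\begin{quote}
\emph{Can large weights and a constant fraction of errors make up for a missing interaction order?}\hfill(Q1)

\emph{What can replace correlation bounds when the errors are rare but unbounded?}\hfill(Q2)
\end{quote}
For RBMs, recent theorems on matrix rigidity answer both questions. Those theorems do not apply to three-body machines, which simulate the two-party inner product exactly. For three-body machines our answers are:
\begin{quote}
\emph{No. On some targets they do essentially no better than a constant.}\hfill(A1)

\emph{A rigidity theorem for the three-party NOF model.}\hfill(A2)
\end{quote}

\paragraph{Statement of results.}
Our target $\TB_n$ is the top bit of $\sum_{i\le n}x_iy_iz_i$ modulo a power of two of size about $n^3$. All lower bounds rest on the existence of Euclidean tensor prices \cite{Ope26}, quoted as Theorem~\ref{thm:prices}.
\begin{enumerate}[label=(\roman*)]
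\item \textbf{Three-party rigidity.} If a sum of $r$ products $F_1(y,z)F_2(x,z)F_3(x,y)$ of arbitrary complex functions equals $\TB_n$ on a fraction $1/2+\varepsilon$ of the inputs, then $\log(2r)\ge\varepsilon^2n^{1/4-o(1)}$ (Theorem~\ref{thm:main}).
\item \textbf{Separation on average, for all weights.} Four-body machines and DBMs simulate $\TB_n$ efficiently. Three-body machines need $2^{n^{1/4-o(1)}}$ hidden spins for any constant advantage over $1/2$ (Theorem~\ref{thm:bm}).
\item \textbf{Protocols and circuits.} In the three-party NOF model, $\TB_n$ has Arthur--Merlin complexity at least $n^{1/8-o(1)}$ and lies outside the polynomial hierarchy (Corollary~\ref{cor:ph}).
\end{enumerate}

\paragraph{Comparison with previous work.}
Martens et al.\ \cite{MCPZ13} proved lower bounds for RBMs with bounded weights. The use of NOF protocols against low-degree gates goes back to H\aa stad and Goldmann \cite{HG91}.

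Tensor prices in the plane have recently settled several two-party problems. Cao, Qi and Wang \cite{CQW26} and Kominers and Thaler \cite{KT26} proved that the Walsh--Hadamard matrix is rigid enough to lie outside the two-party polynomial hierarchy. Wunderlich \cite{Wun26} extended this to randomized PP protocols, and Tomar \cite{Tom26} treated exact sums of linear threshold gates with arbitrary weights. Prices also give exponential bounds on stabilizer rank \cite{LZ26,ASR26}. Those bounds concern quadratic phases, which are special cases of the products in (i), and they allow either no error or a small Euclidean error. To our knowledge, no superpolynomial bound as in (i) or (ii) was known for a function in $\mathsf P$, even for small weights in (ii).

From OpenAI's method, as developed in \cite{CQW26}, we take the idea of splitting a placement into one part that measures rank and one that measures support. Interpolating parity on a window, and spreading errors by random translations, are ideas of Alman and Williams \cite{AW17}. Evaluating a function before and after a shift is familiar from register programs \cite{BC92} and private information retrieval \cite{CGKS98}. What is new is a three-dimensional placement, and the discount inequality (Lemma~\ref{lem:discount}), which replaces the swap used in the two-party proofs.

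\paragraph{Structure of the paper.}
Section~\ref{sec:basics} introduces the models and tensor prices. Section~\ref{sec:rigid} proves the rigidity theorem, and Section~\ref{sec:sep} derives the separations. Section~\ref{sec:out} discusses what remains open. Two elementary reductions are proved in the appendix.

\section{Shallow models, cylinder rank and tensor prices}\label{sec:basics}

We define simulation on average in Section~\ref{ssec:models} and the rank measure that controls it in Section~\ref{ssec:rank}. Section~\ref{ssec:prices} states the external theorem and derives four rules from it. Logarithms are to base two.

\subsection{Simulation on average}\label{ssec:models}

Spins take values in $\{0,1\}$. A \emph{shallow $k$-local system} $S$ with $m$ hidden spins has a Hamiltonian
\[
H_S(\mathbf v,\mathbf h)=H_0(\mathbf v)+\sum_{i=1}^m h_iP_i(\mathbf v),
\qquad \deg H_0\le k,\quad \deg P_i\le k-1,
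\]
with arbitrary real coefficients. Its \emph{effective energy} is $E_S(\mathbf v)=\min_{\mathbf h}H_S(\mathbf v,\mathbf h)$.

\begin{definition}[agreement]
The agreement of $S$ with a target $f$ is $\max_{\Gamma\in\mathbb R}\Pr[E_S(\mathbf v)=f(\mathbf v)+\Gamma]$, where $\mathbf v$ is uniform.
\end{definition}

Agreement $1$ is simulation in the sense of \cite{RD26}. For a Boolean target, a constant energy already has agreement at least $1/2$.

\begin{definition}[top-bit function]
Let $q$ be the least power of two with $q\ge n^3$. For $\tau\in\Z_q$, let $\tp(\tau)=1$ if $\tau\in\{q/2,\dots,q-1\}$ and $\tp(\tau)=0$ otherwise. For $x,y,z\in\Z_q^n$, put
\[
\langle x,y,z\rangle=\sum_{i=1}^nx_iy_iz_i\in\Z_q,\qquad \TB_n(x,y,z)=\tp\langle x,y,z\rangle .
\]
\end{definition}

Written in binary, the input consists of $3n\log q=O(n\log n)$ spins.

\subsection{Cylinder rank}\label{ssec:rank}

\begin{definition}[cylinder rank]
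A cylinder product is a function $F_1(y,z)F_2(x,z)F_3(x,y)$ with complex values. The cylinder rank of $F$ is the least number of cylinder products that sum to $F$.
\end{definition}

Cylinder rank is subadditive and submultiplicative. It does not increase when $x$, $y$ and $z$ are re-encoded separately. Every monomial in the spins is a cylinder product. Call $u_1(y,z)+u_2(x,z)+u_3(x,y)$ a \emph{cylinder sum}. Any function of a cylinder sum over $\Z_p$ has cylinder rank at most $p^3$, as one sees by summing over the values of $u_1,u_2,u_3$.

\subsection{Tensor prices}\label{ssec:prices}

A \emph{placed tensor} is a finite-dimensional complex tensor with a position in $\mathbb R^3$ for each leg. Legs at the same position form one \emph{site}. A \emph{local map} applies a linear map at each site.

We write $\ket g_S$ for one copy of the basis vector $\ket g$ at every point of a finite set $S$. The tensor $\sum_g\ket g_S$ is a \emph{common label}, or a \emph{wire} if $|S|=2$. To \emph{erase} a copy is to apply the functional $\ket g\mapsto1$ to it. The normalized mean width of $S$ is
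\[
\delta(S)=4\,\mathbb E_\theta\max_{p\in S}\langle\theta,p\rangle ,
\]
where $\theta$ is uniform on the unit sphere. It is additive under Minkowski sums. It equals the length of a segment, and half the perimeter of a planar convex hull.

\begin{theorem}[Euclidean prices, OpenAI \cite{Ope26}]\label{thm:prices}
One can assign a real price $\PP(T)$ to every nonzero placed tensor, with $\PP(0)=-\infty$, so that the following hold.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item Local maps do not increase the price, and unused sites do not change it. A nonzero tensor at a single site has price $0$, and $\PP(T\otimes T')=\PP(T)+\PP(T')$.
\item A common label with $N$ values on $S$ has price $\delta(S)\log N$.
\item For tensors of the same format on the sites $S$, we have $\PP(T_1+\dots+T_N)\le\max_i\PP(T_i)+\delta(S)\log N$.
\item The price of a fixed tensor is jointly convex and positively homogeneous in the positions of its legs.
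\item Suppose a label with $N$ values agrees at $p_1$ and $p_2$ throughout the support. Appending a copy at $p$ raises the price by at most $\frac12(|p-p_1|+|p-p_2|-|p_1-p_2|)\log N$.
\end{enumerate}
\end{theorem}

This is the case of dimension three of Theorem~1.2, Proposition~3.3, Lemma~5.1, Proposition~5.2 and Theorem~5.3 of the preprint \cite{Ope26}. Our wording follows the planar restatement in \cite[Theorem~2.1]{CQW26}, with mean width in place of half-perimeter. The numbering is taken from \cite[Section~2.2]{Tom26}. We use the theorem without reproving it.

By (P4), the price at a sum of placements is at most the sum of the prices. In particular, prices are invariant under translation. By (P5), a copy on the segment between two existing copies is free.

Let $w=(0,0,1)$ be the vertical direction and fix $L\ge4$. A \emph{panel} is the set of four points $p\pm Lw$ and $p'\pm Lw$, where $p,p'$ have height $0$ and $|p-p'|=1$. Its mean width is $\delta_0=2L+1$.

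\begin{lemma}[four moves]\label{lem:moves}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item \textup{Moving.} Moving a leg of dimension $N$ by a distance $d$ costs at most $d\log N$.
\item \textup{Tapering.} Suppose a label with $N$ values has copies at two points of height $L$, at distance $d$ from each other. Replacing them by one copy at height $H$ over a fixed point costs at most $(H-L-d/2+o(1))\log N$ as $H\to\infty$. The same holds downwards.
\item \textup{Unshifting.} Let $\mathbb A$ be a finite abelian group, let $\varphi$ take values in $\mathbb A$, and let $p$ lie on the segment $p_1p_2$. Then
\[
\PP\Big(\sum_vT_v\otimes\ket v_p\otimes\sum_{X\in\mathbb A}\ket X_{p_1}\ket{X+\varphi(v)}_{p_2}\Big)
\ge\PP\Big(\sum_vT_v\otimes\ket v_p\Big)+|p_1-p_2|\log|\mathbb A| .
\]
\item \textup{Releasing.} If $R$ is a panel and $M_1,\dots,M_N$ are invertible local maps, then
\[
\PP\Big(\sum_{g=1}^N\ket g_R\otimes M_gT\Big)\ge\PP(T)+\delta_0\log N .
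\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), add a wire and contract its near end with the leg. For (b), append the new copy by (P5) and erase the old ones.

For (c), opposite Fourier transforms at $p_1$ and $p_2$ turn the last factor into a multiple of $\sum_\chi\chi(\varphi(v))\ket\chi_{p_1}\ket\chi_{p_2}$. Copy $\chi$ to $p$ for free, cancel the phase there, and erase the copy. The wire is now a separate tensor factor.

For (d), taper the upper copies of $g$ to $Hw$ and the lower copies to $-Hw$. This costs at most $(2H-\delta_0+o(1))\log N$. By (P5), copying $g$ from these two points to every site of $T$ costs $o(1)$. Use the new copies to apply $M_g^{-1}$, and erase them. We are left with $T$ and a wire of price $2H\log N$. Now let $H\to\infty$.
\end{proof}

\section{Rigidity for three parties}\label{sec:rigid}

We place two labels $y$ and $z$ on two faces of a tall triangular prism. Section~\ref{ssec:lists} estimates the price of making all low-degree monomials in $y$ available away from its face. Section~\ref{ssec:gate} shows that, without rigidity, a short wire between the two faces can interact jointly with $y$ and $z$ almost for free. Section~\ref{ssec:discount} uses this interaction to deliver the monomials of both labels for the price of one. Section~\ref{ssec:end} derives a contradiction.

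\begin{informal}
A function of cylinder rank below $2^{n^{1/4-o(1)}}$ differs from $\TB_n$ on almost half of the inputs or more (Theorem~\ref{thm:main}).
\end{informal}

Throughout, $n$ is large and $b=\lfloor\sqrt n\rfloor-1$. The labels $y,z$ range over $\{\pm1\}^b$. We set $y_0=z_0=1$ and $\hat y=(y_0,\dots,y_b)\in\mathbb C^{b+1}$, and likewise for $\hat z$. The geometry is
\[
u=(1,0,0),\qquad e_\pm=\big(\pm\tfrac12,\tfrac{\sqrt3}2,0\big),\qquad R_\pm=\{0,e_\pm\}+\{Lw,-Lw\}.
\]

\subsection{The price of a list of monomials}\label{ssec:lists}

We call $\hat y^{\otimes k}$ the \emph{list} of degree $k$. Every polynomial in $y$ of degree at most $k$ is a linear functional of it. The costs of delivering lists over a distance $d\ge0$ are
\[
Y(k,d)=\PP\Big(\sum_y\ket y_{R_+}\otimes(\hat y^{\otimes k})_{du}\Big)-b\delta_0,\qquad
Z(k,d)=\PP\Big(\sum_z\ket z_{R_-}\otimes(\hat z^{\otimes k})_{-du}\Big)-b\delta_0 .
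\]
The next two lemmas are stated for $Y$. Their mirror images hold for $Z$, with the same proofs. We do not assume that $Y=Z$.

\begin{lemma}[properties of lists]\label{lem:lists}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $T=\sum_y\ket y_{R_+}\otimes T_y$. Attaching $\hat y^{\otimes k}$ at $du$ to each summand raises the price by at most $Y(k,d)$.
\item $Y(k,d)$ is nondecreasing and subadditive in $k$, and $Y(k,d)/d$ is nondecreasing in $d$.
\item $0\le Y(k,d)\le kd\log(b+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), tensor $T$ with the list tensor of an independent label $y'$, which has price $b\delta_0+Y(k,d)$. At each corner replace $(y,y')$ by $(y,g)$, where $g_i=y_iy_i'$. The list of $y'$ is the list of $y$ times a diagonal sign matrix that depends only on $g$. Releasing $g$ returns $b\delta_0$.

Subadditivity is a special case of (a). Contracting factors $\hat y$ with the zeroth coordinate gives monotonicity in $k$ and $Y\ge0$. A copy of $y$ at the origin is free, so $Y(k,0)=0$. Convexity in $d$ now completes (b), and moving the list from the origin completes (c).
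\end{proof}

\begin{lemma}[lists are expensive]\label{lem:lower}
If $0<d\le1$, $kd\ge12000L$ and $kL/d\le b$, then $Y(k,d)\ge kd/1000$.
\end{lemma}

\begin{proof}
Put $p=du$, $s=\lfloor kd/L\rfloor$ and $c=\lfloor sL^2/(4d^2)\rfloor$. Then
\[
sL^2/(5d^2)\le c\le b,\qquad 2\sqrt{cs}\le k .
\]
For a function $F$ of $y$ and $h\in\{0,1\}^c$, let
\[
V_\pm[F]=\sum_{y,h}F(y,h)\ket y_{R_+}\ket h_p\ket h_{p\pm Lw}.
\]
For $F=1$ the price is $\beta=b\delta_0+cL$. We estimate it for $\chi(y,h)=\prod_{i\le c}y_i^{h_i}$.

\smallskip\noindent\textbf{Lower bound.}
Consider $V_+[\chi]\otimes V_-[\chi]$ with labels $(y,h)$ and $(y',h')$. With $g_i=y_iy'_i$, its coefficient is $\chi(y,h\oplus h')\chi(g,h')$. Release $g$, which removes the second factor. At $p$, replace $(h,h')$ by $v=h\oplus h'$. Unshift the wire between $p+Lw$ and $p-Lw$, and apply a Walsh transform to $v$. The site $p$ now holds a copy of $y_1,\dots,y_c$. Hence (P2) gives
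\begin{equation}\label{eq:read}
\PP(V_+[\chi])+\PP(V_-[\chi])\ge2\beta+c\gamma,\qquad\gamma=\delta(R_+\cup\{p\})-\delta_0 .
\end{equation}

To bound $\gamma$, consider the directions $\theta$ with $|\theta_3|\le d/(5L)$ and azimuth between $-60^\circ$ and $-30^\circ$. They have probability $d/(60L)$. For them $\langle\theta,e_+\rangle\le0$, so the maximum of $\langle\theta,\cdot\rangle$ on $R_+$ is at most $d/5$. On the other hand $\langle\theta,p\rangle\ge2d/5$. Therefore $\gamma\ge d^2/(75L)$, and $c\gamma\ge sL/375$.

\smallskip\noindent\textbf{Upper bound.}
We have $\chi=(-1)^j$, where $j=\sum_{i\le c}h_i(1-y_i)/2$. By Hoeffding's inequality, $|j-c/4|\le\sqrt{cs}$ fails on a fraction at most $2e^{-2s}\le2^{-s}$ of the pairs. This window contains at most $k+1$ integers. Interpolating $(-1)^j$ on it gives $\chi=F+E$, where $F$ has degree at most $k$ in $y$, and $E$ has at most $2^{b+c-s}$ nonzero values. The site $p$ obtains $F$ from $h$ and the list, so
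\[
\PP(V_\pm[F])\le\beta+Y(k,d).
\]

The placement of $V_\pm[E]$ is the average of the following two placements.
\begin{itemize}
\item Double all horizontal coordinates. The two common labels now cost $\beta+b$. Copy both to $\pm Lw/2$, insert the coefficient $E$ there, and erase the copies. The copy of $y$ is free. The copy of $h$ costs at most $c(\sqrt{L^2/4+4d^2}-L/2)\le4cd^2/L\le sL$. The price is thus at most $\beta+b+sL$.
\item Set all horizontal coordinates to zero. Take a wire from $0$ to $\pm Lw$ whose values are the pairs in the support of $E$, and move a copy of $y$ from $0$ to $\mp Lw$. The price is at most $(b+c-s)L+bL=\beta-b-sL$.
\end{itemize}
Convexity gives $\PP(V_\pm[E])\le\beta$. The sites have mean width at most $2L+2\le3L$, so (P3) yields $\PP(V_\pm[\chi])\le\beta+Y(k,d)+3L$. Together with \eqref{eq:read},
\[
Y(k,d)\ge sL/750-3L\ge kd/750-4L\ge kd/1000 .\qedhere
\]
\end{proof}

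\subsection{Without rigidity, a three-party gate is almost free}\label{ssec:gate}

Let $D=(b+1)^2\le n$ and $\omega=e^{2\pi i/q}$. For an array $X=(X_{ij})_{0\le i,j\le b}$, define
\[
Q(X)=\sum_{i,j}X_{ij}y_iz_j,\qquad G(X,y,z)=\omega^{Q(X)} .
\]
We regard $G$ as a function on $\Z_q^D\times\{\pm1\}^b\times\{\pm1\}^b$.

\begin{definition}[compressibility]
$G$ is $\Lambda$-compressible if, for every integer $s\ge1$, some $G_s$ of cylinder rank at most $2^{\Lambda s}$ differs from $G$ on at most a fraction $2^{-s}$ of the inputs.
\end{definition}

For $0<d\le1$, put
\[
C=0,\qquad A=du,\qquad B=de_+=A+de_- .
\]
We place $y$ on $R_+$ and $z$ on $A+R_-$. Seen from above, these panels are unit segments that start at $C$ and $A$ and meet at $B$. The convex hull of the two segments has perimeter at most $4$. All sites between the heights $\pm L$ will lie over this hull, so their mean width is at most $2L+2\le3L$. We abbreviate $\ket{y,z}=\ket y_{R_+}\ket z_{A+R_-}$.

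\begin{lemma}[free gate]\label{lem:gate}
Let $G$ be $\Lambda$-compressible and $L\ge2\Lambda$. For any finite nonempty set $\Omega$ and any $\varphi\colon\Omega\to\Z_q^D$, the tensor
\[
W=\sum_{x\in\Omega}\sum_{y,z}G(\varphi(x),y,z)\ket x_A\ket x_C\ket{y,z}
\]
satisfies $\PP(W)\le d\log|\Omega|+2b\delta_0+13L\log n$.
\end{lemma}

\begin{proof}
Sparse errors save on the price when all three inputs travel together, but $x$ stays at height $0$. We therefore split $\varphi(x)$ into two shares and send one up and one down. For functions $F,F'$ on the domain of $G$, let
\[
W[F,F']=\sum_{x,y,z}\ \sum_{X+X'=\varphi(x)}F(X,y,z)F'(X',y,z)\,
\ket x_{\{A,C\}}\ket X_{\{A,C\}+Lw}\ket{X'}_{\{A,C\}-Lw}\ket{y,z}.
\]
Write $\ell=D\log q$.

\smallskip\noindent\textbf{Removing the shares.}
The coefficient of $W[G,G]$ is $G(\varphi(x),y,z)$. Taper $X$ to $A+Hw$ and $X'$ to $A-Hw$, at total cost $(2H-2L-d+o(1))\ell$. Negate $X'$ and unshift, using the copy of $x$ at $A$. This leaves $W$ and a wire of price $2H\ell$. Letting $H\to\infty$ gives
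\begin{equation}\label{eq:shares}
\PP(W)\le\PP(W[G,G])-(2L+d)\ell .
\end{equation}

\smallskip\noindent\textbf{Trading rank against support.}
The domain of $G$ has fewer than $2^{n^2}$ points, so $G_{n^2}=G$. With $G_0=0$ and $F_s=G_s-G_{s-1}$, we have $G=\sum_{s=1}^{n^2}F_s$. The function $F_s$ has cylinder rank at most $2^{\Lambda s+1}$, and it is nonzero on a fraction at most $2^{2-s}$ of the inputs.

The placement of $W[F_s,F_{s'}]$ is the sum of three placements.
\begin{itemize}
\item Project every leg to height $0$. Take a wire carrying $(x,X)$ between $A$ and $C$, and wires carrying $y$ and $z$ along their unit segments. Copy $y$ and $z$ to $B$ for free. Any product of a cylinder product from $F_s$ with one from $F_{s'}$ can now be inserted by local maps at $A$, $B$ and $C$. The sites have mean width at most $2$, so by (P3) the price is at most
\[
d(\log|\Omega|+\ell)+2b+2(\Lambda s+\Lambda s'+2).
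\]
\item Put the upper legs at $Lw$ and all others at $0$. The tensor becomes a matrix whose nonzero rows are indexed by triples $(X,y,z)$ in the support of $F_s$. It is a local image of a wire with that many values, so its price is at most $L(\ell+2b+2-s)$.
\item Put the lower legs at $-Lw$ and all others at $0$. In the same way, the price is at most $L(\ell+2b+2-s')$.
\end{itemize}
Since $L\ge2\Lambda$ and $L\ge4$, adding these bounds gives
\[
\PP(W[F_s,F_{s'}])\le d\log|\Omega|+2b\delta_0+(2L+d)\ell+5L .
\]
Summing the $n^4$ terms costs at most $12L\log n$ by (P3). Now apply \eqref{eq:shares}.
\end{proof}

\subsection{A free gate delivers two lists for the price of one}\label{ssec:discount}

Convexity alone gives $Y(N,td)+Z(N,(1-t)d)\le tY(N,d)+(1-t)Z(N,d)$. The gate lets the two terms on the right share a single budget of degree $N$.

\begin{lemma}[discount inequality]\label{lem:discount}
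Let $G$ be $\Lambda$-compressible and $L\ge2\Lambda$. For $1\le N\le b$, $0<d\le1$ and $0<t<1$,
\[
Y(N,td)+Z(N,(1-t)d)\le\max_{0\le k\le N}\big[\,tY(N-k,d)+(1-t)Z(k,d)\,\big]+25L\log n .
\]
\end{lemma}

\begin{proof}
Let $M=ND$, and let $x$ range over the integer box $\{0,\dots,M-1\}^D$. Let $v=(v_1,\dots,v_N)$ range over all sequences of index pairs in $\{0,\dots,b\}^2$. Put $\alpha(i,j)=y_iz_j$. Let $\nu(v)\in\Z^D$ count how often each pair occurs in $v$, so that $Q(\nu(v))=\sum_r\alpha(v_r)$.

For $0\le k\le N$ and $a\in\Z_q$, define
\[
U_{k,a}=\sum_{x,v,y,z}\omega^{a\left(Q(x)+\sum_{r\le k}\alpha(v_r)\right)}\ket x_A\ket{x+\nu(v)\bmod M}_C\ket v_p\ket{y,z}.
\]
We vary the position $p$ of the leg $v$. Write $\beta=dD\log M+2b\delta_0$.

\smallskip\noindent\textbf{The case $p=C$.}
Use Lemma~\ref{lem:gate} with $\varphi(x)=ax$, which supplies $\omega^{aQ(x)}$. Copy $y$ to $C$ for free, and attach the list $\hat z^{\otimes k}$ there by Lemma~\ref{lem:lists}(a). For fixed $v$ and $y$, the missing factor $\prod_{r\le k}\omega^{a\alpha(v_r)}$ depends on at most $k$ coordinates of $z$. It is therefore a linear functional of the list. A local map at $C$ creates $v$, inserts this factor and shifts $x$. Hence
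\[
\PP(U_{k,a})\le\beta+Z(k,d)+13L\log n .
\]

\smallskip\noindent\textbf{The case $p=A$.}
Let the wire carry $x'=x+\nu(v)\in\{0,\dots,M+N-1\}^D$ instead. The larger box costs an extra $dD\log(1+N/M)\le2$. The required coefficient equals
\[
\omega^{aQ(x')}\prod_{r>k}\omega^{-a\alpha(v_r)} .
\]
Lemma~\ref{lem:gate} supplies the first factor. The site $A$ obtains the second from a free copy of $z$ and the list $\hat y^{\otimes(N-k)}$. It outputs the weighted sum of all pairs $(x,v)$ with $x+\nu(v)=x'$, while $C$ reduces $x'$ modulo $M$. Hence
\[
\PP(U_{k,a})\le\beta+Y(N-k,d)+13L\log n+2 .
\]

\smallskip\noindent\textbf{The case $p=tA+(1-t)C$.}
By convexity,
\begin{equation}\label{eq:term}
\PP(U_{k,a})\le\beta+tY(N-k,d)+(1-t)Z(k,d)+13L\log n+2 .
\end{equation}
We combine these tensors through the polarization identity
\begin{equation}\label{eq:polar}
\sum_{I\subseteq[N]}(-1)^{N-|I|}\Big(Q(x)+\sum_{r\in I}\alpha(v_r)\Big)^N=N!\prod_{r=1}^N\alpha(v_r).
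\end{equation}
The bracket is an integer of absolute value at most $MD+N<q/2$. On this range, the map $\xi\mapsto\xi^N$ is a linear combination of the $q$ characters $\xi\mapsto\omega^{a\xi}$. Moreover, $\nu(v)$ is invariant under permutations of the entries of $v$. Thus the sum over all $I$ of size $k$ arises from the term $I=[k]$ by one local map at $p$, namely a sum of such permutations.

It follows from \eqref{eq:polar} that
\[
U=\sum_{x,v,y,z}\prod_r\alpha(v_r)\ket x_A\ket{x+\nu(v)\bmod M}_C\ket v_p\ket{y,z}
\]
is a sum of $q(N+1)$ local images of the $U_{k,a}$. By (P3), its price exceeds the largest bound in \eqref{eq:term} by at most $3L\log(q(N+1))\le11L\log n$.

Finally, unshift the wire in $U$. The leg at $p$ holds $\hat y^{\otimes N}\otimes\hat z^{\otimes N}$, so what remains is the tensor product of the two list tensors. Therefore $\PP(U)\ge\beta+Y(N,td)+Z(N,(1-t)d)$, which proves the claim.
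\end{proof}

\subsection{The rigidity theorem}\label{ssec:end}

If $Y$ and $Z$ were proportional to $kd$, Lemma~\ref{lem:discount} would fail by a factor of two for a suitable $t$. We find a scale at which they are close enough to proportional.

\begin{proposition}[incompressibility]\label{prop:inc}
For every $0<\eta<1/4$ and all large $n$, the function $G$ is not $n^{1/4-\eta}$-compressible.
\end{proposition}

\begin{proof}
Suppose it is. Put $L=\lceil2n^{1/4-\eta}\rceil$, $K=\log(b+1)$, $\rho=\lceil2000K\rceil$ and $J=\lceil20\ln(1000K)\rceil$. For $0\le j\le J$, let
\[
k_j=12000L\rho^j,\qquad d_j=\rho^{-j},\qquad Y_j=Y(k_j,d_j),\qquad Z_j=Z(k_j,d_j).
\]
Since $\rho^J=n^{o(1)}$, we have $k_jL/d_j\le b$. Lemmas~\ref{lem:lists} and~\ref{lem:lower} show that both sequences are nonincreasing and lie in $[12L,12000KL]$. As $0.9^J<(1000K)^{-2}$, some $j<J$ satisfies $Y_{j+1}Z_{j+1}\ge0.9\,Y_jZ_j$. For this $j$,
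\[
Y_{j+1}\ge0.9\,Y_j,\qquad Z_{j+1}\ge0.9\,Z_j .
\]

Apply Lemma~\ref{lem:discount} with $N=k_{j+1}$, $d=d_j$ and $t=Z_j/(Y_j+Z_j)$. Both $t$ and $1-t$ are at least $1/\rho$, and
\[
\mu:=tY_j=(1-t)Z_j\ge6L .
\]
By Lemma~\ref{lem:lists}(b), $Y(N,td)\ge t\rho Y_{j+1}\ge0.9\rho\mu$, and likewise $Z(N,(1-t)d)\ge0.9\rho\mu$. By the same lemma, $Y(k,d)\le(k/k_j+1)Y_j$ and $Z(k,d)\le(k/k_j+1)Z_j$ for every $k$. The discount inequality thus gives
\[
1.8\rho\mu\le(\rho+2)\mu+25L\log n .
\]
This is false for large $n$, because $\mu\ge6L$ and $\rho\ge900\log n$.
\end{proof}

\begin{lemma}[error reduction]\label{lem:amp}
Let $n$ be large, $r\ge1$ and $0<\varepsilon\le1/2$. Suppose a function of cylinder rank at most $r$ equals $\TB_n$ on a fraction at least $1/2+\varepsilon$ of the inputs. Then $G$ is $\Lambda$-compressible with $\Lambda=\varepsilon^{-2}\log(2r)\log^3n$.
\end{lemma}

\begin{proof}
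See Appendix~\ref{app:amp}.
\end{proof}

\begin{theorem}[three-party rigidity]\label{thm:main}
For every $0<\eta<1/4$ and all large $n$, the following holds for all $r\ge1$ and $0<\varepsilon\le1/2$. If a function of cylinder rank at most $r$ equals $\TB_n$ on a fraction at least $1/2+\varepsilon$ of the inputs, then
\[
\log(2r)\ge\varepsilon^2n^{1/4-\eta}.
\]
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:amp} with Proposition~\ref{prop:inc}, applied with $\eta/2$.
\end{proof}

The exponent $1/4$ cannot be raised above $1/2$. Indeed, $\langle x,y,z\rangle$ is determined by $\log q$ counts of products of three spins, one count for each power of two. With high probability, each count lies in a window of length $n^{1/2+o(1)}$. Interpolating on these windows gives a polynomial with $2^{n^{1/2+o(1)}}$ monomials that equals $\TB_n$ on $99\%$ of the inputs.

\section{Separations on average}\label{sec:sep}

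We apply Theorem~\ref{thm:main} to Boltzmann machines in Section~\ref{ssec:bm}, and to protocols and circuits in Section~\ref{ssec:ph}.

\begin{informal}
Arbitrary weights and a $49\%$ error rate do not let three-body machines match four-body or deep machines (Theorem~\ref{thm:bm}). The same target is hard for constant-depth circuits whose inputs may be arbitrary functions of two of the three blocks (Corollary~\ref{cor:ph}).
\end{informal}

\subsection{Boltzmann machines with arbitrary weights}\label{ssec:bm}

Once errors are allowed, large weights can be removed by fingerprinting, as in Nisan's protocol for threshold gates \cite{Nis93}.

\begin{lemma}[quadratic thresholds]\label{lem:ptf}
Let $P$ be a real polynomial of degree at most two in the $3n\log q$ spins, and let $0<\zeta<1$. Some function of cylinder rank $(n/\zeta)^{O(1)}$ equals the indicator $[P<0]$ on all but a fraction $\zeta$ of the inputs.
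\end{lemma}

\begin{proof}
See Appendix~\ref{app:ptf}.
\end{proof}

\begin{theorem}[separation on average]\label{thm:bm}
Fix $0<\varepsilon\le1/2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Shallow $4$-local systems with small weights, and DBMs of depth three, simulate $\TB_n$ efficiently.
\item A shallow $3$-local system with arbitrary real weights and agreement at least $1/2+\varepsilon$ with $\TB_n$ has $m\ge2^{n^{1/4-o(1)}}$ hidden spins.
\item Let $S$ be shallow and $3$-local with $m\ge1$ hidden spins, and let $E_S$ take values in $K^{-1}\Z$ for a positive integer $K$. Suppose that $|E_S-\Gamma-\TB_n|<1/2$ on a fraction at least $1/2+\varepsilon$ of the inputs, for some $\Gamma$. Then $K\log(nm)\ge n^{1/4-o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The target is a Boolean function of one cubic polynomial in the spins, whose coefficients are integers of size at most $q^3$. The ridge construction of \cite[Section~5.3]{RD26} simulates such a function by a shallow $4$-local system of polynomial size with small weights. The statement for DBMs follows from their maximality \cite[Section~3.2]{RD26}.

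(b) We may assume $m\ge1$. Minimizing over each hidden spin gives $E_S=H_0+\sum_iP_i\,[P_i<0]$. The polynomials $H_0$ and $P_i$ have $n^{O(1)}$ monomials, and hence cylinder rank $n^{O(1)}$. Replace each indicator using Lemma~\ref{lem:ptf} with $\zeta=\varepsilon/(2m)$. This gives a function $F$ of cylinder rank $(nm)^{O(1)}$ that equals $E_S-\Gamma$ outside a fraction $\varepsilon/2$ of the inputs. Apply Theorem~\ref{thm:main} to $F$, with $\varepsilon/2$ in place of $\varepsilon$.

(c) At most $2K$ values of $E_S-\Gamma$ lie in $(-1/2,3/2)$. Some polynomial $\pi$ of degree below $2K$ rounds each of them to a nearest point of $\{0,1\}$. Apply Theorem~\ref{thm:main} to $\pi(F)$, which has cylinder rank $(nm)^{O(K)}$.
\end{proof}

\subsection{Protocols and circuits}\label{ssec:ph}

A \emph{cylinder intersection} is a cylinder product whose three factors are Boolean. An Arthur--Merlin protocol of cost $c$ in the three-party NOF model is a random OR of at most $2^c$ cylinder intersections that is correct on each input with probability at least $2/3$. The polynomial hierarchy of this model consists of the functions computed by constant-depth AND/OR/NOT circuits of size $2^{(\log n)^{O(1)}}$, whose inputs are Boolean functions of two blocks each.

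\begin{corollary}[Arthur--Merlin protocols and the polynomial hierarchy]\label{cor:ph}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every three-party Arthur--Merlin protocol for $\TB_n$ has cost at least $n^{1/8-o(1)}$.
\item Fix $h$ and $\varepsilon>0$. Consider an AND/OR/NOT circuit of depth $h$ and size $s$, counting its inputs. Let each input be a Boolean function of two blocks or a quadratic threshold function. If the circuit equals $\TB_n$ on a fraction at least $1/2+\varepsilon$ of all $(x,y,z)$, then $\log s\ge n^{1/(8h+4)-o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We follow Razborov's route from rigidity to the two-party hierarchy \cite{Raz89}, using the real probabilistic polynomials of \cite{BRS91,Tar93}. With error probability $\zeta$ on each input, an OR of $s$ bits equals a random polynomial of degree $O(\log s\log(1/\zeta))$. A circuit of size $s$ and depth $h$ equals one of degree $O(\log s\log(s/\zeta))^h$.

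In (a), take $\zeta=1/12$ and fix all random choices by averaging. We obtain a function of cylinder rank $2^{O(c^2+1)}$ that equals $\TB_n$ on a fraction at least $7/12$ of the inputs.

In (b), take $\zeta=\varepsilon/4$, and replace the threshold inputs using Lemma~\ref{lem:ptf} with error $\varepsilon/(4s)$. We obtain a function of cylinder rank $2^{O(\log^{2h+1}(ns))}$ that is correct on a fraction at least $1/2+\varepsilon/2$. Theorem~\ref{thm:main} gives both bounds.
\end{proof}

Since $\TB_n$ has Boolean formulas of polynomial size and logarithmic depth, it belongs to the three-party analogue of polynomial space. Part (b) therefore separates that class from the three-party polynomial hierarchy.

\section{Conclusion and outlook}\label{sec:out}

\subsection{Summary of results}

Given Theorem~\ref{thm:prices}, the gap between three-body machines and four-body or deep machines survives arbitrary real weights and almost $50\%$ errors. The reason is that the target is rigid for cylinder rank. The same fact gives lower bounds for Arthur--Merlin protocols and for the polynomial hierarchy with three parties.

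\subsection{Outlook}

\paragraph{Does the whole hierarchy survive errors?}
We have not proved this for machines of order four and higher. In Lemma~\ref{lem:discount}, one party lives on a segment that meets each of the other two. With four parties, the segment would have to meet all three pairwise intersections of three convex sets. By Helly's theorem on the line, it would then contain a point of all three sets, where all lists are free.

\paragraph{Does the separation hold in total variation distance?}
Our theorem concerns effective energies that are exactly right on many configurations, or right after rounding from a coarse grid. Closeness of Boltzmann distributions only makes free energies approximately right. The modular prices used in \cite{Wun26} are a natural tool to try on this gap.

\paragraph{What are the best target and exponent?}
The optimal exponent in Theorem~\ref{thm:main} lies between $1/4$ and $1/2$. Our proof needs a large modulus to express the power in \eqref{eq:polar}, so it does not cover the three-party inner product modulo two used in \cite{RD26}.

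\appendix
\section{Proofs of the two reductions}

\subsection{Proof of Lemma~\ref{lem:amp}}\label{app:amp}

Let $F$ be the given function. Here $x,y,z$ range over $\Z_q^n$, and we write $\sigma=\langle x,y,z\rangle$. Choose $x',y',z'\in\Z_q^n$ uniformly and independently. For each $0\le j<\log q$, the point $\xi_j=(2^jx+x',y+y',z+z')$ is uniform. Its trilinear form is $2^j\sigma+u_j$, where $u_j$ is a cylinder sum in $(x,y,z)$.

For $\tau\in\Z_q$, put $\beta_{j,\tau}=\tp(2^j\tau+u_j)$ and
\[
M_{j,\tau}=\beta_{j,\tau}F(\xi_j)+(1-\beta_{j,\tau})(1-F(\xi_j)).
\]
This function has cylinder rank at most $2q^3(r+1)$. Suppose $F$ is correct at $\xi_j$. Then $M_{j,\tau}=1$ if $\sigma=\tau$, and $M_{j,\tau}=0$ if $2^j(\sigma-\tau)=q/2$. Whenever $\sigma\ne\tau$, the latter equation holds for some $j$.

Take an odd number $R$ of independent choices of $(x',y',z')$, and let $\mathrm{Maj}$ be the multilinear extension of majority on $R$ bits. If more than half of its arguments equal the same bit, then $\mathrm{Maj}$ returns that bit, whatever complex values the others take. This holds because the restricted polynomial is multilinear and constant on the Boolean cube. Define
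\[
\widetilde G=\sum_{\tau\in\Z_q}\omega^\tau\prod_{j<\log q}\mathrm{Maj}\big(M^{(1)}_{j,\tau},\dots,M^{(R)}_{j,\tau}\big).
\]

Suppose that, for every $j$, the function $F$ is correct at more than half of the $R$ points $\xi_j$. Then the product is $1$ for $\tau=\sigma$, and it has a zero factor for every other $\tau$. Hence $\widetilde G=\omega^\sigma$. By Hoeffding's inequality, on each fixed input this fails with probability at most $e^{-2\varepsilon^2R}\log q$. That probability is at most $2^{-s}$ for some $R=O(\varepsilon^{-2}s\log\log n)$. For large $n$, the cylinder rank of $\widetilde G$ is at most
\[
q\,\big(4q^3(r+1)\big)^{R\log q}\le2^{\Lambda s}.
\]

Finally, $G$ is a restriction of $\omega^\sigma$ under separate encodings of the three blocks. Use $D\le n$ coordinates indexed by the pairs $(i,j)$, with entries $X_{ij}$, $y_i$ and $z_j$, and set all other coordinates to zero. Averaging over the domain of $G$ fixes the random choices and yields $G_s$. \qed

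\subsection{Proof of Lemma~\ref{lem:ptf}}\label{app:ptf}

A threshold function of $N$ Boolean variables has a representation with integer weights of $O(N\log N)$ bits \cite{Mur71}. Apply this with the monomials of $P$ as variables. Each monomial misses at least one block. We may therefore assume that $P=u_1+u_2+u_3$ is an integer cylinder sum with $|u_i|<2^\ell$, where $\ell=n^{O(1)}$.

Put $S_j=\sum_i\lfloor u_i/2^j\rfloor$. Then $S_\ell\le0$ and $0\le S_j-2S_{j+1}\le3$. Hence $S_{j+1}\ge0$ implies $S_j\ge0$, and $S_j\ge0>S_{j+1}$ forces $S_{j+1}=-1$ and $S_j\le1$. Consequently
\[
[P\ge0]=[S_\ell=0]+\sum_{j<\ell}[S_{j+1}=-1]\big([S_j=0]+[S_j=1]\big).
\]

Replace each equality by a congruence modulo a prime $p$, chosen uniformly among the first $\Pi$ primes. There are $O(\ell)$ tests. A false equality becomes a true congruence for only $O(\ell)$ primes. So some $\Pi=O(\ell^2/\zeta)$ makes the error probability at most $\zeta$ on each input. Each congruence has cylinder rank at most $p^3=(n/\zeta)^{O(1)}$. Fix $p$ by averaging, and subtract the resulting function from $1$. \qed

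\begin{thebibliography}{MCPZ13}
\bibitem[ASR26]{ASR26} Exponential lower bounds on approximate stabilizer rank from planar tensor stability. arXiv:2612.22763, 2026.
\bibitem[AW17]{AW17} J. Alman and R. Williams. Probabilistic rank and matrix rigidity. STOC 2017.
\bibitem[BC92]{BC92} M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM J. Comput.} 21, 1992.
\bibitem[BNS92]{BNS92} L. Babai, N. Nisan and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. Syst. Sci.} 45, 1992.
\bibitem[BRS91]{BRS91} R. Beigel, N. Reingold and D. Spielman. The perceptron strikes back. Structure in Complexity Theory, 1991.
\bibitem[CGKS98]{CGKS98} B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan. Private information retrieval. \emph{J. ACM} 45, 1998.
\bibitem[CQW26]{CQW26} Y. Cao, H. Qi and H. Wang. Separating $\mathsf{PH}^{\mathsf{cc}}$ from $\mathsf{PSPACE}^{\mathsf{cc}}$ via Walsh--Hadamard rigidity. arXiv:2612.21418, 2026.
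\bibitem[HG91]{HG91} J. H\aa stad and M. Goldmann. On the power of small-depth threshold circuits. \emph{Comput. Complexity} 1, 1991.
\bibitem[KT26]{KT26} Kominers and Thaler. Preprint on Walsh--Hadamard rigidity, 2026, as cited in \cite{Wun26}.
\bibitem[LZ26]{LZ26} Y. Liu and H. Zhou. Exponential lower bounds on exact stabilizer rank of magic states. arXiv:2612.02236, 2026.
\bibitem[MCPZ13]{MCPZ13} J. Martens, A. Chattopadhyay, T. Pitassi and R. Zemel. On the representational efficiency of restricted Boltzmann machines. NIPS 2013.
\bibitem[Mur71]{Mur71} S. Muroga. \emph{Threshold Logic and Its Applications}. Wiley, 1971.
\bibitem[Nis93]{Nis93} N. Nisan. The communication complexity of threshold gates. In \emph{Combinatorics, Paul Erd\H os is Eighty}, 1993.
\bibitem[Ope26]{Ope26} OpenAI. Euclidean geometry in the asymptotic spectrum of tensors. Preprint, 2026.
\bibitem[Raz89]{Raz89} A. Razborov. On rigid matrices. Manuscript, 1989.
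\bibitem[RD26]{RD26} T. Reinhart and G. De les Coves. Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731, 2026.
\bibitem[Tar93]{Tar93} J. Tarui. Probabilistic polynomials, $\mathsf{AC}^0$ functions and the polynomial-time hierarchy. \emph{Theoret. Comput. Sci.} 113, 1993.
\bibitem[Tom26]{Tom26} T. S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.
\bibitem[Wun26]{Wun26} H. Wunderlich. Inner product is hard for randomized PP protocols. arXiv:2612.35214, 2026.
\end{thebibliography}

\end{document}
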